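\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\MR}{\mathbb{M}_{RW}}
\newcommand{\MG}{\mathbb{M}_{AP}}
\newcommand{\Me}{\mathbb{M}_{\epsilon}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{On Truthful-in-Expectation Mechanisms for\\ Maximum Vertex-Weighted Bipartite $b$-matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Maximum Vertex-weighted $b$-Matching (MVbM) problem without payments, in the setting where the values of the tasks are public and common to all agents, and each agent may hide edges but cannot invent them. Auricchio and Zhang proved that the best approximation ratio of a deterministic truthful mechanism is $2$, and known results on online matching give a randomized mechanism with ratio $e/(e-1)\approx1.582$. We analyze a mechanism that draws an independent uniform weight in $[0,1]$ for each agent and maximizes the weighted sum of the utilities. It is truthful in expectation. Its approximation ratio is at most $1.204$ for arbitrary capacities, and at most $1.16$ when all capacities equal one. No mechanism that is truthful in expectation has a ratio below $9/8=1.125$, even with unit capacities. A small modification of the mechanism has Price of Anarchy and Price of Stability arbitrarily close to the two upper bounds. The results also hold when agents can understate their capacities.
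\end{abstract}

\section{Introduction}

A department that undergoes a research assessment must select some of its publications and credit each of them to one author. Each author can be credited with a limited number of publications, and each publication has a score on which everybody agrees. The department wants a selection with a large total score, whereas an author cares about the score credited to her. She cannot claim a paper that she did not write. She can, however, omit her weaker papers, hoping to be credited with a stronger one that would otherwise go to a colleague. The same conflict arises whenever tasks of known value are divided among workers who know which tasks they can perform.

Auricchio and Zhang \cite{AZ} modelled this situation as a Maximum Vertex-weighted $b$-Matching (MVbM) problem in which the edges are private. They showed that a greedy mechanism, $\MG$, is truthful and has approximation ratio $2$. They also showed that no deterministic mechanism does better, whether it is measured by its truthful approximation ratio, its Price of Anarchy (PoA), or its Price of Stability (PoS). A deterministic mechanism may thus lose half of the welfare. We show that a randomized mechanism, truthful in expectation, can keep the expected loss below $17\%$.

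\paragraph*{Randomized mechanisms for matching problems.}
Assignment with public values and private edges was introduced by Dughmi and Ghosh \cite{DG}. For weighted matching they gave a truthful $2$-approximation, and a lower bound of about $1.09$ for randomized mechanisms. In more general models, Fadaei and Bichler \cite{FB} obtained ratio $4$ for generalized assignment with strategic machines, and Cembrano et al.\ \cite{CKKM} obtained ratio $6.018$ for $b$-matchings in which agents own arbitrary sets of edges. For the MVbM problem, the extended version of \cite{AZ} considers an optimal mechanism run on a random order of the agents, and shows that it is not truthful in expectation \cite{ALMZ}.

The best guarantee for our problem that we can derive from earlier work is $e/(e-1)$. The mechanism $\MG$ scans the tasks by decreasing value and gives each task to the first unsaturated agent connected to it. If the order of the agents is uniformly random, this is the Ranking algorithm of Karp, Vazirani and Vazirani \cite{KVV}, which is $(1-1/e)$-competitive for arbitrary capacities \cite{AS}. Applying this bound to the tasks of value at least $v$, and integrating over $v$, gives the ratio $e/(e-1)$. Krysta et al.\ \cite{KMRZ} obtained the same constant for the size of the matching in house allocation.

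\begin{table}[t]
\centering
\caption{Approximation ratios for the MVbM problem with agents who can hide edges.}
\label{table}
\smallskip
\begin{tabular}{l|l|l|l}
\toprule
Mechanism & Truthful & Ratio & Source\\
\midrule
$\MG$, fixed order & deterministically & $2$ & \cite{AZ}\\
$\MG$, random order & for every draw & $\le e/(e-1)\approx1.582$ & \cite{AZ,AS}\\
$\MR$ & in expectation & $\le1.204$ & Theorem \ref{thm:main}\\
$\MR$, unit capacities & in expectation & $\le1.16$ & Theorem \ref{thm:unit}\\
Any, even with unit capacities & in expectation & $\ge1.125$ & Theorem \ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Our Contributions.}
We study the \emph{Random Weights} mechanism $\MR$. It multiplies the utility of each agent by an independent uniform number in $[0,1]$ and returns a $b$-matching of maximum total weight. We first show that $\MR$ is truthful in expectation, although it can be manipulated by an agent who knows the draw. Our main result is that its approximation ratio is at most $1.204$ for arbitrary capacities. For unit capacities we improve the bound to $1.16$. We then prove a lower bound of $9/8$ for all mechanisms that are truthful in expectation. Our bounds do not meet, but they confine the optimal ratio to an interval of length less than $0.08$. Next, for each $\epsilon\in(0,1)$, we give a variant of $\MR$ whose PoA and PoS are at most $1.204/(1-\epsilon)$. Finally, we allow the agents to understate their capacities. Table \ref{table} compares the approximation ratios.

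Several of our tools come from earlier work. Truthfulness rests on the envelope identity behind the payment formulas of Myerson \cite{My} and of Archer and Tardos \cite{AT}: the expected utility of an agent turns out to be a weighted VCG utility. Reproducing VCG incentives without money is also the idea of the Partial Allocation mechanism of Cole, Gkatzelis and Goel \cite{CGG}. Random multiplicative perturbations were used in online matching by Aggarwal et al.\ \cite{AGKM}. Splitting the value of a matched edge between its endpoints follows the randomized primal-dual method of Devanur, Jain and Kleinberg \cite{DJK}. In our analysis the split depends on a suitably chosen price of the task, and the main work is to relate these prices to what an agent receives as its weight varies.

\section{Preliminaries}

In this section, we fix the notation and state three classical facts about matchings.

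\paragraph*{The Maximum Vertex-weighted $b$-Matching Problem.}
Let $G=(A\cup T,E)$ be a bipartite graph with agents $A=\{a_1,\dots,a_n\}$ and a set $T$ of $m$ tasks. Agent $a_i$ has a positive integer capacity $b_i$ and is connected to the tasks in $T_i$. Task $j$ has value $q_j>0$. For any vector $p$ indexed by the tasks we write $p(X)=\sum_{j\in X}p_j$. We also write $x^+=\max\{x,0\}$, and $\oplus$ denotes symmetric difference.

A $b$-matching is a set $\mu\subseteq E$ with at most $b_i$ edges at each $a_i$ and at most one edge at each task. Let $T_{\mu,i}$ be the set of tasks that $\mu$ gives to $a_i$. The utility of $a_i$ is $w_i(\mu)=q(T_{\mu,i})$, and the social welfare is $w(\mu)=\sum_iw_i(\mu)$. An MVbM is a $b$-matching of maximum welfare, and $\OPT$ is its welfare. For $\lambda\in[0,1]^n$ we set
\[
w^\lambda(\mu)=\sum_{i=1}^n\lambda_iw_i(\mu).
\]

\paragraph*{Three Classical Facts.}
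Splitting each agent $a_i$ into $b_i$ \emph{slots} turns $b$-matchings into ordinary matchings. We write $\lambda_s=\lambda_i$ for a slot $s$ of $a_i$.

\begin{itemize}
\item[(F1)] \emph{Duality} \cite{SS}. Let $\mu$ maximize $w^\lambda$, and place the tasks of each agent in its slots in any way. There are numbers $y_s,p_j\ge0$ such that $y_s+p_j\ge\lambda_sq_j$ for every slot $s$ of $a_i$ and every $j\in T_i$, with equality if $s$ holds $j$. Moreover, $y_s=0$ for empty slots and $p_j=0$ for unmatched tasks.

\item[(F2)] \emph{Submodularity} \cite{Sh}. In a bipartite graph with nonnegative edge weights, let $V(X)$ be the maximum weight of a matching that uses only tasks in $X$. Then $V(T)-V(T\setminus R)\le V(X)-V(X\setminus R)$ whenever $R\subseteq X\subseteq T$.

\item[(F3)] \emph{Decomposition}. For any two $b$-matchings $\mu$ and $\nu$, the set $\mu\oplus\nu$ can be partitioned into simple alternating paths and cycles $C$, each with the property that $\mu\oplus C$ and $\nu\oplus C$ are $b$-matchings.
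\end{itemize}
To obtain (F3), orient $\mu\setminus\nu$ towards the agents and $\nu\setminus\mu$ towards the tasks, and apply flow decomposition \cite{AMO}. Each path runs from a vertex with more outgoing than incoming edges to a vertex with more incoming than outgoing edges. Hence switching one piece keeps every degree between its values in $\mu$ and in $\nu$.

\section{The Game-Theoretical Framework}

We use the model of \cite{AZ}, with agents who maximize their expected utility.

\paragraph*{The Strategy Space of the Agents.}
In the Edge Manipulation Setting (EMS), values and capacities are public and $a_i$ reports a subset of $T_i$. In the Edge and Capacity Manipulation Setting (ECMS), it also reports a capacity in $\{1,\dots,b_i\}$. None of our results depends on whether the empty report is allowed. We work in the EMS until Section \ref{sec:ecms}.

A randomized mechanism $\mathbb{M}$ maps the reports to a random $b$-matching of the reported graph. It is \emph{truthful in expectation} if, for every agent and all reports of the others, reporting truthfully maximizes the agent's expected utility. Its approximation ratio $ar(\mathbb{M})$ is the supremum, over all instances, of $\OPT$ divided by the expected welfare under truthful reports. The PoA and the PoS are defined in the same way, using the expected welfare of the worst and of the best Nash Equilibrium, respectively.

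\paragraph*{The Mechanism.}
The mechanism $\MR$ has two steps.
\begin{enumerate}
\item Draw $\lambda_1,\dots,\lambda_n$ independently and uniformly from $[0,1]$.
\item Return a $b$-matching of the reported graph that maximizes $w^\lambda$. Break ties by a fixed order on the subsets of $A\times T$.
\end{enumerate}
We treat the weights as exact real numbers. Once they are drawn, the mechanism solves a single maximum weight $b$-matching problem.

We often fix an agent $a_i$ and the weights $\lambda_{-i}$ of the others, and let $\lambda_i=x$ vary. We then write $w^x$ for $w^{(x,\lambda_{-i})}$, we denote the output by $\mu_x$, and we set $W(x)=w^x(\mu_x)$.

\section{The Truthfulness of the Mechanism}

In this section, we compute the expected utility of an agent and deduce that hiding edges does not increase it.

\begin{lemma}\label{lem:env}
Fix $i$ and $\lambda_{-i}$. Let $\mathcal F$ be a nonempty family of $b$-matchings. For each $x\in[0,1]$, let $\nu_x$ maximize $w^x$ over $\mathcal F$, and put $W_{\mathcal F}(x)=w^x(\nu_x)$. Then
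\[
\int_0^1w_i(\nu_x)\,dx=W_{\mathcal F}(1)-W_{\mathcal F}(0).
\]
\end{lemma}

\begin{proof}
The function $W_{\mathcal F}$ is the maximum of the finitely many affine functions $x\mapsto w^x(\nu)$, whose slopes are $w_i(\nu)$. Outside its finitely many breakpoints, its derivative is therefore $w_i(\nu_x)$.
\end{proof}

\begin{thm}\label{thm:truth}
The mechanism $\MR$ is truthful in expectation.
\end{thm}

\begin{proof}
Fix the reports and the weights of all agents other than $a_i$. By Lemma \ref{lem:env}, the expected utility of $a_i$ is $W(1)-W(0)$. Deleting the edges of $a_i$ from a $b$-matching does not change $w^0$, so $W(0)$ does not depend on the report of $a_i$. Hiding edges shrinks the set of feasible $b$-matchings, so it cannot increase $W(1)$. Averaging over $\lambda_{-i}$ completes the proof.
\end{proof}

The next example shows that the expectation cannot be dropped, and that an agent may be indifferent between the truth and a lie.

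\begin{example}\label{ex}
Two agents of capacity $1$ are both connected to two tasks, of values $2$ and $1$. Under truthful reports, $a_2$ gets the better task when $\lambda_2>\lambda_1$ and the other task when $\lambda_2<\lambda_1$. If $a_2$ hides its edge to the worse task, it gets the better task when $\lambda_2>\lambda_1/2$ and nothing when $\lambda_2<\lambda_1/2$. The lie is profitable on the event $\lambda_1/2<\lambda_2<\lambda_1$, but both reports give expected utility $3/2$.
\end{example}

\section{The Approximation Ratio}

In this section, we prove our main result.

\begin{thm}\label{thm:main}
For all values and capacities, the expected welfare of $\MR$ is at least $0.8306\cdot\OPT$. In particular, $ar(\MR)\le1.204$.
\end{thm}

Fix an instance and an MVbM $\mu^*$, and let $O_i=T_{\mu^*,i}$. The proof has three steps. We first measure how far the tasks received by $a_i$ fall short of $O_i$. We then construct prices which are high on $O_i$ whenever this shortfall is large. Finally, we use the prices to bound the loss of welfare.

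\paragraph*{The Deficit of an Agent.}
For $X\subseteq T$ and $v>0$, let $N_X(v)$ be the number of tasks in $X$ of value at least $v$. Thus $q(X)=\int_0^\infty N_X(v)\,dv$. We say that $X$ \emph{dominates} $Y$ if $N_X(v)\ge N_Y(v)$ for all $v>0$.

Fix $i$ and $\lambda_{-i}$, and let $S_x$ be the set of tasks that $\mu_x$ gives to $a_i$. For $R\subseteq O_i$, define the \emph{deficit}
\[
d_{i,R}(x)=\int_0^\infty\big(N_R(v)-N_{S_x}(v)\big)^+dv,
\qquad\text{and put}\qquad d_i=d_{i,O_i}.
\]
Let $V_i(X)$ be the maximum of $w^\lambda$ over the $b$-matchings that leave $a_i$ unmatched and use only tasks in $X$. The cost to the other agents of giving up $R$ is
\[
c_i(R)=V_i(T)-V_i(T\setminus R).
\]
The functions $d_{i,R}$, $V_i$ and $c_i$ are determined by $\lambda_{-i}$.

\begin{lemma}\label{lem:exch}
Let $\nu$ be a $b$-matching such that $T_{\nu,i}$ does not dominate $S_x$. Then there is a $b$-matching $\nu'$ such that $w^x(\nu')\ge w^x(\nu)$, $w_i(\nu')>w_i(\nu)$, and $T_{\nu',i}$ dominates $T_{\nu,i}$.
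\end{lemma}

\begin{proof}
Decompose $\mu_x\oplus\nu$ as in (F3). At $a_i$, each piece $C$ has at most one edge of $\mu_x$ and at most one edge of $\nu$. Let $\alpha_C$ and $\beta_C$ be the values of the corresponding tasks, a missing edge having value $0$. If $\alpha_C\le\beta_C$ held for all $C$, then $T_{\nu,i}$ would dominate $S_x$. So some piece has $\alpha_C>\beta_C$.

Let $\nu'=\nu\oplus C$. For $a_i$, this either adds a task or replaces a task by a more valuable one, which gives the last two properties. The first follows from
\[
w^x(\nu\oplus C)+w^x(\mu_x\oplus C)=w^x(\nu)+w^x(\mu_x)
\]
and the optimality of $\mu_x$.
\end{proof}

\begin{lemma}\label{lem:def}
The function $d_i$ is nonincreasing and takes values in $[0,q(O_i)]$. Moreover, $\int_0^1d_{i,R}(x)\,dx\le c_i(R)$ for every $R\subseteq O_i$.
\end{lemma}

\begin{proof}
The range of $d_i$ is clear from its definition. Let $x<x'$. If $S_{x'}$ did not dominate $S_x$, Lemma \ref{lem:exch} applied to $\nu=\mu_{x'}$ would give $\nu'$ with
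\[
w^{x'}(\nu')-w^{x'}(\nu)=w^x(\nu')-w^x(\nu)+(x'-x)\big(w_i(\nu')-w_i(\nu)\big)>0.
\]
This contradicts the optimality of $\mu_{x'}$. Hence $d_i$ is nonincreasing.

Let $\mathcal F$ be the family of $b$-matchings $\nu$ such that $T_{\nu,i}$ dominates $R$. It contains every $b$-matching that gives exactly $R$ to $a_i$, so $W_{\mathcal F}(0)\ge V_i(T\setminus R)$. We also have $W(0)=V_i(T)$ and $W_{\mathcal F}(1)\le W(1)$.

Among the maximizers of $w^x$ over $\mathcal F$, choose $\nu_x$ with the largest $w_i$. By Lemma \ref{lem:exch}, the set $X=T_{\nu_x,i}$ dominates $S_x$. It also dominates $R$, and therefore
\[
w_i(\nu_x)-w_i(\mu_x)=\int_0^\infty\big(N_X(v)-N_{S_x}(v)\big)\,dv\ge d_{i,R}(x).
\]
Integrating over $x$ and applying Lemma \ref{lem:env} twice, we get
\[
\int_0^1d_{i,R}(x)\,dx\le\big(W_{\mathcal F}(1)-W_{\mathcal F}(0)\big)-\big(W(1)-W(0)\big)\le c_i(R).\qedhere
\]
\end{proof}

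\paragraph*{The Prices of the Tasks.}
Now fix the whole vector $\lambda$, and let $\mu$ be the output. The $\ell$-th slot $s$ of $a_i$ \emph{holds} the $\ell$-th most valuable task of $T_{\mu,i}$, denoted by $h(s)$. Its \emph{target} $o(s)$ is the $\ell$-th most valuable task of $O_i$. Ties are broken arbitrarily, and a missing task is replaced by a null task of value and price $0$. Since both lists are sorted, exactly $(N_{O_i}(v)-N_{T_{\mu,i}}(v))^+$ slots of $a_i$ satisfy $q_{h(s)}<v\le q_{o(s)}$. Integrating over $v$ gives
\begin{equation}\label{eq:sorted}
\sum_{s\text{ slot of }a_i}\big(q_{o(s)}-q_{h(s)}\big)^+=d_i(\lambda_i).
\end{equation}

\begin{lemma}\label{lem:price}
There are prices $\pi_j\in[0,q_j]$, equal to $0$ on the tasks that $\mu$ leaves unmatched, such that
\begin{equation}\label{eq:price}
\lambda_sq_{h(s)}-\pi_{h(s)}=\big(\lambda_sq_{o(s)}-\pi_{o(s)}\big)^+\qquad\text{for every slot }s,
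\end{equation}
and $\pi(R)\ge c_i(R)$ for every $i$ and every $R\subseteq O_i$.
\end{lemma}

\begin{proof}
Take $y$ and $p$ from (F1). Consider the vectors $\pi\ge p$ that vanish on unmatched tasks and satisfy \eqref{eq:price} with ``$\ge$'' in place of ``$=$''. They form a closed set that contains $p$, and all of them satisfy $0\le\pi_j\le q_j$. Choose one that maximizes $\pi(T)$.

We claim that \eqref{eq:price} holds. Equality is automatic if $h(s)$ is null or $h(s)=o(s)$. In any other case, a strict inequality would allow us to raise $\pi_{h(s)}$ slightly. Indeed, this price occurs in the inequalities of other slots only on the right-hand side, which cannot increase when the price rises. This proves the claim.

Fix $i$ and $R\subseteq O_i$. From each task $j_0\in R$ we build a chain $j_0,j_1,\dots$. The chain stops at $j_\ell$ in the following cases:
\begin{itemize}
\item[(i)] $j_\ell$ is unmatched, so that $\pi_{j_\ell}=0$;
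\item[(ii)] $j_\ell$ is held by a slot $s$ of an agent other than $a_i$, and $\pi_{j_\ell}=\lambda_sq_{j_\ell}$;
\item[(iii)] $j_\ell$ is held by $a_i$.
\end{itemize}
Otherwise $j_\ell=h(s)$ for a slot $s$ of another agent, and both sides of \eqref{eq:price} are positive. Then $o(s)$ is not null. We set $j_{\ell+1}=o(s)$ and note that
\begin{equation}\label{eq:step}
\lambda_s\big(q_{j_\ell}-q_{j_{\ell+1}}\big)=\pi_{j_\ell}-\pi_{j_{\ell+1}}.
\end{equation}
Every task of a chain after the first lies outside $O_i$ and determines its predecessor. Hence the chains have no repetitions, are finite, and are pairwise disjoint.

Let $K$ be the set of last tasks of the chains of type (iii), and let $X=(T\setminus T_{\mu,i})\cup K$. A task of $R$ held by $a_i$ is a chain of type (iii) by itself, so $R\subseteq X$.

Delete the edges of $a_i$ from $\mu$, and let $\omega$ be the $w^\lambda$-weight of what remains. Along every chain, move the holder of each task other than the last to the next task. In a chain of type (ii), also remove the original holder of the last task. The result is a $b$-matching of the other agents that uses only tasks in $X\setminus R$. By \eqref{eq:step}, a chain of type (i) or (ii) lowers the weight by $\pi_{j_0}$. A chain of type (iii) that ends at $k$ lowers it by $\pi_{j_0}-\pi_k$. Therefore
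\[
V_i(X\setminus R)\ge\omega-\pi(R)+\pi(K).
\]
On the other hand, (F1) gives
\[
V_i(X)\le\sum_{s\text{ not a slot of }a_i}y_s+p(X)=\omega+p(K)\le\omega+\pi(K).
\]
By (F2), we conclude that $c_i(R)\le V_i(X)-V_i(X\setminus R)\le\pi(R)$.
\end{proof}

Let $\theta_j=\pi_j/q_j\in[0,1]$ be the \emph{relative price} of task $j$, with $\theta=0$ for the null task. Suppose that $O_i\ne\emptyset$. By Lemma \ref{lem:def}, there is an auxiliary random variable $\tau_i$ with values in $[0,1]$ such that
\begin{equation}\label{eq:tau}
\Pr(\tau_i>x)=\frac{d_i(x)}{q(O_i)}\qquad\text{for almost every }x\in[0,1].
\end{equation}
The relative prices depend on all of $\lambda$, whereas the law of $\tau_i$ depends only on $\lambda_{-i}$. The next lemma compares the two, and this will let us integrate over $\lambda_i$. Expectations involving $\tau_i$ are taken with $\lambda$ fixed.

\begin{lemma}\label{lem:order}
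If $O_i\neq\emptyset$ and $f:[0,1]\to\mathbb R$ is convex, nonincreasing and Lipschitz, then
\[
\sum_{j\in O_i}q_jf(\theta_j)\le q(O_i)\,\EE f(\tau_i).
\]
\end{lemma}

\begin{proof}
Fix $z\in[0,1]$ and let $R=\{j\in O_i:\theta_j\le z\}$. Since $N_{O_i}=N_R+N_{O_i\setminus R}$, we have $d_i\le d_{i,R}+q(O_i\setminus R)$. Lemmas \ref{lem:def} and \ref{lem:price} give
\[
q(O_i)\,\EE\min\{\tau_i,z\}=\int_0^zd_i(x)\,dx\le\pi(R)+z\,q(O_i\setminus R)=\sum_{j\in O_i}q_j\min\{\theta_j,z\}.
\]
We can write $f(\theta)=f(0)-\int\min\{\theta,z\}\,d\eta(z)$, where the finite nonnegative measure $\eta$ is the second derivative of $f$ on $(0,1)$ plus an atom of mass $|f'(1^-)|$ at $1$. Integrating the last display against $\eta$ proves the lemma.
\end{proof}

\paragraph*{The Loss of Welfare.}
A \emph{sharing function} is a convex, continuously differentiable, piecewise $C^2$ function $g$ on $[0,1]$ with $g(0)=1$, $g(1)=0$ and $g'<0$. We think of a matched task $j$ as leaving the fraction $g(\theta_j)$ of its value to its holder and passing the rest to its owner in $\mu^*$. The function $g$ appears only in the analysis.

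The tangent to $g$ at $x$ vanishes at $r(x)=x-g(x)/g'(x)$. The function $r$ is continuous, and it is nondecreasing because $r'=gg''/(g')^2$. It satisfies $r(1)=1$ and $r(x)>x$ for $x<1$. For $x,\theta\in[0,1]$, define
\begin{align*}
\Lambda_x(\theta)&=\int_0^1(z-\theta)^+g''(z)\,\mathbf 1[r(z)<x]\,dz,
&\psi_x(\theta)&=\Lambda_x(\theta)-\big(g(x)-g(\theta)\big)^+,\\
H(\theta)&=\int_0^1\Lambda_x(\theta)\,dx=\int_\theta^1(z-\theta)g''(z)\big(1-r(z)\big)\,dz,
&\Gamma(\theta)&=\int_0^\theta g(x)\,dx.
\end{align*}
Each $\Lambda_x$ is nonnegative, convex, nonincreasing and Lipschitz. Each $\psi_x$ is nonincreasing.

\begin{lemma}\label{lem:loss}
For every sharing function and every $\lambda\in(0,1)^n$, the output $\mu$ satisfies
\[
\OPT-w(\mu)\le\sum_{i=1}^n\Big(g(\lambda_i)\,d_i(\lambda_i)+\sum_{j\in O_i}q_j\,\psi_{\lambda_i}(\theta_j)\Big).
\]
\end{lemma}

\begin{proof}
The quantity $q_j(1-g(\theta_j))$ is nonnegative, and it vanishes if $\mu$ leaves $j$ unmatched. So its sum over the tasks matched by $\mu^*$ is at most its sum over the tasks matched by $\mu$. Rearranging,
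\[
\OPT-w(\mu)\le\sum_s\Big(q_{o(s)}\,g(\theta_{o(s)})-q_{h(s)}\,g(\theta_{h(s)})\Big).
\]
A slot with a null target contributes at most $0$. For any other slot, put $x=\lambda_s$, $\theta=\theta_{o(s)}$, $\theta'=\theta_{h(s)}$ and $\rho=q_{h(s)}/q_{o(s)}$. Equation \eqref{eq:price} becomes $\rho(x-\theta')=(x-\theta)^+$. In view of \eqref{eq:sorted}, it suffices to prove that
\begin{equation}\label{eq:slot}
g(\theta)-\rho\,g(\theta')\le(1-\rho)^+g(x)+\psi_x(\theta).
\end{equation}

If $\theta\ge x$, then $\rho=0$ or $\theta'=x$. The left-hand side of \eqref{eq:slot} equals $(1-\rho)g(x)-(g(x)-g(\theta))$, and \eqref{eq:slot} follows from $\Lambda_x\ge0$.

If $\theta<x$ and $\rho\le1$, then $\theta=\rho\theta'+(1-\rho)x$. By convexity, the left-hand side is at most $(1-\rho)g(x)$. Moreover, $\psi_x(\theta)=\Lambda_x(\theta)\ge0$.

Finally, let $\theta<x$ and $\rho>1$, so that $\theta<\theta'<x$. Put $\varphi(z)=g(z)/(x-z)$ on $[\theta,x)$. The left-hand side of \eqref{eq:slot} equals $(x-\theta)(\varphi(\theta)-\varphi(\theta'))$, and $\varphi'(z)$ has the sign of $r(z)-x$. If $r(\theta)\ge x$, then $\varphi$ is nondecreasing and the left-hand side is at most $0$. Otherwise, since $r(x)>x$, there is a smallest $\xi\in(\theta,x)$ with $r(\xi)=x$. This point minimizes $\varphi$, and $\varphi(\xi)=-g'(\xi)$. The left-hand side is thus at most
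\[
g(\theta)+(x-\theta)g'(\xi)=g(\theta)-g(\xi)+(\xi-\theta)g'(\xi)=\int_\theta^\xi(z-\theta)g''(z)\,dz=\Lambda_x(\theta)=\psi_x(\theta).\qedhere
\]
\end{proof}

The function $\psi_x$ is not convex, so Lemma \ref{lem:order} does not apply to it directly. We bound its second term using
\[
B_x(\theta)=
\begin{cases}
g'(x)(\theta-x)&\text{if }x\le1/3\text{ and }\theta\le x,\\
g(\theta)-g(x)&\text{if }x\le1/3\text{ and }\theta>x,\\
0&\text{if }x>1/3.
\end{cases}
\]
Each $B_x$ is convex, nonincreasing and Lipschitz, and $\psi_x\le\Lambda_x+B_x$. The following one-variable estimate is proved in the appendix.

\begin{lemma}\label{lem:calc1}
The function $g(x)=\frac{4(1-x)}{4+5x}$ is a sharing function, and for this choice
\[
\Phi(t):=\Gamma(t)+H(t)+\int_0^1B_x(t)\,dx<0.1694\qquad\text{for all }t\in[0,1].
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $g$ as in Lemma \ref{lem:calc1}. Agents with $O_i=\emptyset$ contribute $0$ to the bound in Lemma \ref{lem:loss}. By Lemma \ref{lem:order}, any other agent contributes at most
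\[
g(\lambda_i)\,d_i(\lambda_i)+q(O_i)\,\EE\big[\Lambda_{\lambda_i}(\tau_i)+B_{\lambda_i}(\tau_i)\big].
\]
This expression no longer involves the prices. We fix $\lambda_{-i}$, which fixes $d_i$ and the law of $\tau_i$, and integrate over $\lambda_i$. By \eqref{eq:tau},
\begin{equation}\label{eq:gd}
\int_0^1g(x)\,d_i(x)\,dx=q(O_i)\,\EE\,\Gamma(\tau_i).
\end{equation}
Hence the integral equals $q(O_i)\,\EE\,\Phi(\tau_i)\le0.1694\,q(O_i)$. Averaging over $\lambda_{-i}$ and summing over $i$, we find that the expected loss is at most $0.1694\cdot\OPT$. Finally, $1/0.8306<1.204$.
\end{proof}

When each $O_i$ has at most one task, we do not need a convex bound on $\psi_x$, and a different sharing function gives a better constant. We construct it in the appendix.

\begin{lemma}\label{lem:calc2}
There is a sharing function such that $t\,g(t)+H(t)<4/29$ for all $t\in[0,1]$.
\end{lemma}

\begin{thm}\label{thm:unit}
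If every agent has capacity $1$, the approximation ratio of $\MR$ is at most $1.16$.
\end{thm}

\begin{proof}
Take $g$ as in Lemma \ref{lem:calc2}. Let $O_i=\{j\}$, fix $\lambda_{-i}$, and put $t=\EE\,\tau_i$. Lemma \ref{lem:order} with $f(\theta)=-\theta$ shows that $\theta_j\ge t$ for every value of $\lambda_i$. Since $\psi_{\lambda_i}$ is nonincreasing, $a_i$ contributes at most $g(\lambda_i)d_i(\lambda_i)+q_j\psi_{\lambda_i}(t)$ to the bound in Lemma \ref{lem:loss}. By \eqref{eq:gd} and the concavity of $\Gamma$, the integral of this quantity over $\lambda_i$ is at most
\[
q_j\Big(\Gamma(t)+H(t)-\int_0^t\big(g(x)-g(t)\big)\,dx\Big)=q_j\big(t\,g(t)+H(t)\big)<\frac4{29}\,q_j.
\]
So the expected welfare is at least $\frac{25}{29}\OPT$, and $29/25=1.16$.
\end{proof}

Little further improvement is possible, as we now show. The instance is a many-agent version of the two-value examples used in \cite{DG,AZ}.

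\begin{thm}\label{thm:lower}
Every mechanism that is truthful in expectation has approximation ratio at least $9/8$, even if all capacities are $1$ and all values are $1$ or $2$.
\end{thm}

\begin{proof}
Take $2k$ agents of capacity $1$, together with $k$ tasks of value $2$ and $2k$ tasks of value $1$. Independently and with equal probabilities, each agent is either \emph{narrow}, and connected exactly to the tasks of value $2$, or \emph{wide}, and connected to all tasks.

Let $U_N$ and $U_W$ be the expected total utilities of the narrow and of the wide agents. A wide agent can report as a narrow one, and its type is independent of the other types. Truthfulness therefore gives $U_W\ge U_N$.

Let $\alpha$ be the expected number of tasks given to narrow agents, so that $U_N=2\alpha$. In expectation there are $k$ wide agents, and they receive at most $k-\alpha$ tasks of value $2$. Hence $U_W\le k+(k-\alpha)$, and
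\[
U_N+U_W\le\frac23U_N+\frac43U_W\le\frac{8k}3.
\]
If $Z$ agents are narrow, then $\OPT=3k-(Z-k)^+$. Since $Z$ has mean $k$ and variance $k/2$, we have $\EE[\OPT]\ge3k-\sqrt{k/2}$. The approximation ratio is thus at least $(3k-\sqrt{k/2})/(8k/3)$, which tends to $9/8$.
\end{proof}

\section{The Price of Anarchy and the Price of Stability}

In this section, we extend the welfare guarantees to every equilibrium. By Example \ref{ex}, the truth need not be the only best response under $\MR$, so we add a small reward for each reported edge.

For $\epsilon\in(0,1)$, the mechanism $\Me$ runs $\MR$ with probability $1-\epsilon$. With probability $\epsilon$, it draws a pair $(a_i,j)$ uniformly from $A\times T$. It returns this single edge if $a_i$ reported it, and the empty matching otherwise.

\begin{thm}\label{thm:poa}
The truthful profile is the only Nash Equilibrium of $\Me$, pure or mixed. Consequently,
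\[
PoA(\Me)=PoS(\Me)\le\frac{1.204}{1-\epsilon}.
\]
If all capacities are $1$, the bound improves to $1.16/(1-\epsilon)$.
\end{thm}

\begin{proof}
Suppose that $a_i$ reports $T_i'\subsetneq T_i$. By Theorem \ref{thm:truth}, its expected utility from the first branch does not increase. Its expected utility from the second branch falls by $\epsilon\,q(T_i\setminus T_i')/(nm)>0$. The truth is therefore strictly dominant. The bounds follow from Theorems \ref{thm:main} and \ref{thm:unit}.
\end{proof}

\section{Agents Manipulating Edges and Capacities}\label{sec:ecms}

We now turn to the ECMS, where $\MR$ uses the reported capacities. We also adjust the second branch of $\Me$. If the drawn edge was reported by $a_i$, it is returned only with probability $b_i'/(b_i'+1)$, where $b_i'$ is the reported capacity.

\begin{thm}
Theorems \ref{thm:truth}--\ref{thm:lower} hold in the ECMS, and so do the bounds of Theorem \ref{thm:poa} on the PoA and the PoS.
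\end{thm}

\begin{proof}
Understating a capacity shrinks the set of feasible $b$-matchings and leaves $W(0)$ unchanged, so the proof of Theorem \ref{thm:truth} still applies. Theorems \ref{thm:main} and \ref{thm:unit} concern truthful reports only. Theorem \ref{thm:lower} uses unit capacities, for which the two settings coincide.

In $\Me$, the report $(T_i',b_i')$ earns $\frac{\epsilon\,q(T_i')}{nm}\cdot\frac{b_i'}{b_i'+1}$ from the second branch. If $T_i\ne\emptyset$, the truth is the unique maximizer of this quantity and is thus strictly dominant. The report of an agent without edges does not affect the outcome. Hence every equilibrium has the same outcome as the truthful profile.
\end{proof}

\section{Conclusion and Future Work}

For the MVbM problem with public values and agents who can only withhold information, random weights give a mechanism that is truthful in expectation and has approximation ratio at most $1.204$. The optimal ratio for such mechanisms lies in $[1.125,\,1.204]$, and in $[1.125,\,1.16]$ for unit capacities. We do not know its exact value, nor the exact ratio of $\MR$.

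Our two upper bounds differ because, for an agent with several slots, we replace $\psi_x$ by a convex function above it. It would be interesting to know whether larger capacities really make $\MR$ less efficient. We also leave open whether comparable ratios are compatible with resistance to coalitions.

\section*{Appendix}

\subsection*{Missing Proofs}

Both proofs use that $H$ is continuously differentiable, that $H(1)=H'(1)=0$, and that $H''=(1-r)g''$ wherever $g''$ is continuous.

\begin{proof}[Proof of Lemma \ref{lem:calc1}]
Put $\kappa=9/4$ and $u=1+5t/4\in[1,\kappa]$. Then
\[
g(t)=\frac{4(\kappa-u)}{5u},\qquad g'(t)=-\frac{\kappa}{u^2},\qquad g''(t)=\frac{5\kappa}{2u^3},\qquad 1-r(t)=\frac{4(\kappa-u)^2}{5\kappa}.
\]
So $g$ is a sharing function and $H''(t)=2(\kappa-u)^2/u^3$. Integration gives
\begin{align*}
\Gamma(t)&=\frac{36}{25}\ln u-\frac45t,\\
H'(t)&=\frac85\Big(-\frac{\kappa^2}{2u^2}+\frac{2\kappa}u-\frac32-\ln\frac\kappa u\Big),\\
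H(t)&=\frac{32}{25}\Big(\frac{(\kappa-u)(\kappa+5u)}{2u}-(2\kappa+u)\ln\frac\kappa u\Big).
\end{align*}
For $x\le1/3$ we have $B_x'(t)=g'(\max\{t,x\})$. Hence
\[
\Phi''(t)=g'(t)+H''(t)+\min\{t,1/3\}\,g''(t),
\]
that is,
\[
u^3\,\Phi''(t)=
\begin{cases}
2\big(u-\frac32\big)\big(u-\frac{15}8\big)&\text{if }t\le\frac13,\\[3pt]
2(\kappa-u)^2-\kappa u+\frac{15}8&\text{if }t\ge\frac13.
\end{cases}
\]
The first expression is positive, since $u\le17/12$ there. The second is decreasing in $u$ and equals $-1$ at $t=1/2$. Thus, for some $t_0\in(1/3,1/2)$, the function $\Phi$ is convex on $[0,t_0]$ and concave on $[t_0,1]$.

On $[t_0,1]$, the function $\Phi$ lies below its tangent at $1/2$. On $[0,t_0]$, it is at most $\max\{\Phi(0),\Phi(t_0)\}$. Therefore
\[
\max_{[0,1]}\Phi\le\max\Big\{\Phi(0),\ \Phi(\tfrac12)+\tfrac12\big|\Phi'(\tfrac12)\big|\Big\}.
\]
The three quantities involved are
\begin{align*}
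\Phi(0)&=H(0)+\Gamma(\tfrac13)-\tfrac13g(\tfrac13)\\
&=\tfrac{29}5-\tfrac{176}{25}\ln\tfrac94+\tfrac{36}{25}\ln\tfrac{17}{12}-\tfrac4{15}-\tfrac8{51}=0.16908\ldots,\\[3pt]
\Phi(\tfrac12)&=H(\tfrac12)+\Gamma(\tfrac12)-\Gamma(\tfrac13)+\tfrac13g(\tfrac12)\\
&=\tfrac{166}{65}-\tfrac{196}{25}\ln\tfrac{18}{13}+\tfrac{36}{25}\ln\tfrac{39}{34}-\tfrac2{15}+\tfrac4{39}=0.16933\ldots,\\[3pt]
\Phi'(\tfrac12)&=H'(\tfrac12)+g(\tfrac12)+\tfrac13g'(\tfrac12)=\tfrac{88}{169}-\tfrac85\ln\tfrac{18}{13}=0.00003\ldots.
\end{align*}
Hence $\Phi<0.1694$ on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:calc2}]
The function $t(z)=(10-z+4\ln z)/18$ is increasing on $(0,1]$, with $t'(z)=(4-z)/(18z)$ and $t(1)=1/2$. It has a unique zero $z_0$ in this interval, and $z_0<0.08385$ because $t(0.08385)>0$. Put $\sigma=6z_0^{2/3}/(2+z_0)$ and define
\[
g\big(t(z)\big)=\frac{\sigma(2+z)}{6z^{2/3}}\quad\text{for }z\in[z_0,1],
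\qquad
g(t)=\sigma(1-t)\quad\text{for }t\in[1/2,1].
\]
Then $g(0)=1$ and $g(1)=0$. For $t=t(z)$, the chain rule gives
\[
g'(t)=-\sigma z^{-2/3},\qquad g''(t)=\frac{12\sigma z^{-2/3}}{4-z},\qquad r(t)-t=\frac{2+z}6.
\]
The two pieces have the same value and the same derivative at $1/2$, so $g$ is a sharing function.

Let $L(t)=t\,g(t)+H(t)$, which is continuously differentiable. On $[1/2,1]$ we have $H=0$ and $L(t)=\sigma t(1-t)$. In particular, $L\le\sigma/4$ there, $L(1/2)=\sigma/4$, and $L'(1/2)=0$. On $(0,1/2)$,
\[
L''(t)=2g'(t)+\big(1+t-r(t)\big)g''(t)=-2\sigma z^{-2/3}+\frac{4-z}6\cdot\frac{12\sigma z^{-2/3}}{4-z}=0.
\]
Hence $L=\sigma/4$ on $[0,1/2]$. Since $z^{2/3}/(2+z)$ is increasing on $(0,1]$, we conclude that
\[
\max_{[0,1]}L=\frac\sigma4<\frac32\cdot\frac{0.08385^{2/3}}{2.08385}<0.13792<\frac4{29}.\qedhere
\]
\end{proof}

\end{document}
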